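# Wavelet inpainting under random loss: a polynomial gap between ℓ0 and ℓ1 regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $N\times N$ image when each wavelet coefficient other than the mean is lost independently with probability $q$. The transform is orthonormal, has full depth, and comes from a compactly supported $C^{1,\alpha}$ wavelet such as Symlet-4. Let $s$ be the number of nonzero high-pass coefficients of the image in the DCT-induced framelet system. For small fixed $q$ and exact data, we prove that with probability tending to one, for all images at once, every global minimizer of the high-pass $\ell_0$ model is exact at all but $N^{\varepsilon}s$ pixels, where $\varepsilon=O(q^2\log(1/q))$. A polynomial-time algorithm in exact arithmetic has the same guarantee. An approximate version holds for the Moreau envelope model when the noise and the smoothing parameter are polynomially small. In contrast, with probability tending to one there is an image, depending on the lost set, with $s\le N^{2-cq}$ and variance at least $cq$, for which the $\ell_1$ and total variation models return an almost constant image. Hence, for small $q$, the worst-case sparsity tolerated by $\ell_0$ exceeds that of these convex models by a power of $N$.

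## 1. Introduction

Wavelet inpainting seeks an image $u$ from the data
$$f=PWu+\omega, \tag{1}$$
where $W$ is a wavelet transform, $P$ selects the received coefficients, and $\omega$ is noise. Chan, Shen and Zhou [4] proposed total variation (TV) minimization for this problem. Shen, Xu and Zeng [14] instead minimized the $\ell_0$ norm, or its Moreau envelope, of the coefficients of $u$ in a framelet system built from the discrete cosine transform (DCT). A related $\ell_0$ frame model appears in [15]. The experiments in [14], with randomly lost Haar and Symlet-4 coefficients, consistently favor $\ell_0$ over $\ell_1$ and TV. The analysis there concerns convergence of an algorithm to a local minimizer. It leaves open whether the $\ell_0$ model recovers the image, and whether it can recover images that the convex models cannot.

Standard tools do not answer these questions. Compressed sensing results such as [3, 13] need measurements that are spread out relative to the sparse structure, whereas a single lost fine-scale wavelet is already a null vector with a sparse gradient. Error bounds for $\ell_1$ frame models with random samples were proved in [2] and extended to wavelet inpainting in [1]. The latter assumes that the $\ell_\infty$ operator norm of $W$ is bounded independently of $N$. This fails for a transform of full depth, where that norm is at least $N$.

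In this paper we answer both questions for full-depth transforms with compactly supported orthonormal $C^{1,\alpha}$ wavelets, when the mean is received and the loss probability $q$ is small and fixed. Let $H$ be the high-pass part of the framelet transform. The main estimate is that, with high probability,
$$\|w\|_0\le N^{Cq^2\log(1/q)}\,\|Hw\|_0\qquad\text{for all } w\in\ker(PW).$$
Thus, from exact data, $\ell_0$ minimization recovers almost all pixels of every image with $\|Hu\|_0\ll N^{2-Cq^2\log(1/q)}$ (Theorem 1). So does a polynomial-time algorithm (Theorem 2). The $\ell_1$ and TV models, on the other hand, fail completely on some image, depending on $P$, with $\|Hu\|_0\le N^{2-cq}$ (Theorem 3).

The two exponents have a simple explanation. One lost wavelet can redistribute the gradient of a nearly affine image, and this suffices to mislead a convex penalty. To make the gradient vanish on an open set, at least two lost wavelets must cooperate.

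The paper is organized as follows. Section 2 specifies the models, and Section 3 collects local properties of the wavelet. Section 4 proves the recovery theorem, and Section 5 gives the algorithm. Section 6 treats the convex models. Section 7 shows the limits of the recovery theorem, Section 8 discusses related results, and Section 9 concludes.

## 2. The inpainting models

This section fixes the transform, the framelet system and the models.

Let $N=2^J$. Images are indexed by $\mathbb Z_N^2$, and $\nabla v$ denotes the periodic forward differences of an image $v$. Let $\varphi,\psi$ be an orthonormal scaling function and wavelet supported in $[0,L-1]$. Their real filters are $h_0,\dots,h_{L-1}$, with $h_0h_{L-1}\ne0$, and $g_i=(-1)^ih_{L-1-i}$. We assume throughout that
$$\varphi\in C^{1,\alpha}(\mathbb R)\quad\text{for some }0<\alpha\le1 .$$
Then $L\ge4$ is even. The assumption holds for the Daubechies and Symlet wavelets with at least four vanishing moments [6, Chapter 7]. We use the standard identities $\sum_p\varphi(\cdot-p)=1$ and $\sum_i g_i=\sum_i(-1)^ih_i=0$.

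On the unit torus, let $V_j$ be the span of the periodized functions $(\varphi\otimes\varphi)(2^jy-p)$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. The wavelets of level $j$ are the periodized functions $\psi^e(2^jy-p)$, where $\psi^1=\psi\otimes\varphi$, $\psi^2=\varphi\otimes\psi$ and $\psi^3=\psi\otimes\psi$. We identify an image $v$ with
$$F^v(y)=\sum_x v_x\,(\varphi\otimes\varphi)(Ny-x)\in V_J .$$
The orthogonal matrix $W$ gives the normalized coefficients of $F^v$ with respect to the constant function and the wavelets of levels $0,\dots,J-1$.

The mean is received, and every other coefficient is lost independently with probability $q$. We call $w$ a *null image* if $PWw=0$, that is, if $F^w$ is a combination of lost wavelets. "With high probability" (w.h.p.) means with probability tending to one as $J\to\infty$ with $q$ fixed.

Fix an odd $\ell\ge3$. At each pixel, the framelet transform $D$ of [14] computes $\ell^{-1}$ times the orthonormal DCT of the surrounding $\ell\times\ell$ patch. It consists of the patch average $H_0$ and the high-pass part $H$, and $D^\top D=I$. By orthonormality,
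$$\sum_{\text{channels}}|(Hv)(x)|^2=\ell^{-2}\sum_{x'\in\text{patch at }x}|v_{x'}-(H_0v)(x)|^2. \tag{2}$$
Hence $\|Hv\|_0$ is comparable to $\|\nabla v\|_0$, and $\|Hv\|_1$ to $\|\nabla v\|_1$. We use periodic patches. The symmetric boundary rule of [14] changes only $O(N)$ rows of $H$, which adds $O(N)$ to the sparsity in Theorems 1 and 2.

Let $E_0(z)=\|z\|_0$. For $\beta>0$ let $E_\beta(z)=\sum_i\min\{z_i^2/(2\beta),1\}$ be its Moreau envelope. The $\ell_0$ model is
$$\min\{E_\beta(Hv):\ \|PWv-f\|_2\le\sigma\}. \tag{3}$$
Unlike [14], we do not count the low-pass channel. Its $\ell_0$ norm is constant on positive images, and Theorem 4 shows that counting it on arbitrary real images destroys recovery.

The convex models are
$$\min\{\mathcal R(v):\|PWv-f\|_2\le\sigma\},\quad \min\{\tfrac12\|PWv-f\|_2^2+\lambda\mathcal R(v)\},\quad \min\{\|Dv\|_1:PWv=f\}. \tag{4}$$
Here $\sigma\ge0$ and $\lambda>0$ are arbitrary, and $\mathcal R(v)$ is $\|Hv\|_1$ or the isotropic or anisotropic TV. With $\bar v$ the mean of $v$, the discrete Sobolev inequality (see [13]) gives
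$$c\|v-\bar v\|_2\le\mathcal R(v)\le C\|\nabla v\|_1 . \tag{5}$$

The positive constants $c,C,\dots$ depend only on $\varphi$, $\alpha$ and $\ell$. We always take $N$ large in terms of these and $q$.

## 3. Local properties of the wavelet

We show in this section that one wavelet cannot flatten a nearly affine function.

A *cell* of level $j$ is a closed dyadic square of side $2^{-j}$. Its *descendants of depth $d$* are its subcells of level $j+d$, and those of depth one are its *children*. The *pixel cell* of $x$ is $x/N+[0,1/N]^2$. Distances to cells are taken in the maximum norm, and $Q^+$ is the set of points within distance $L2^{-j}$ of the level-$j$ cell $Q$. Local statements are used only at levels with $2^j\ge4L$, where periodization plays no role.

On a cell $Q$ of level $j$, a function $F\in V_j$ is determined by $(L-1)^2$ of its scaling coefficients, which form its *window* on $Q$. A level-$j$ wavelet *covers* $Q$ if $Q\subset2^{-j}(p+[0,L-1]^2)$. There are $\nu:=3(L-1)^2$ such wavelets, and the other wavelets of level $j$ vanish on $Q$. We write $G(F,Q)=\max_Q|\nabla F|$.

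Part (i) of the first lemma is the known local linear independence of scaling functions [12]. We include a proof.

**Lemma 1.** *Let $Q$ be a cell of level $j$, and let $Q'$ be a child of $Q$.*

(i) *If $F\in V_j$ is constant on a nonempty open subset of $Q$, then all entries of its window on $Q$ equal that constant. The same holds in one variable.*

(ii) *The restrictions to $Q'$ of the wavelets covering $Q$ span the restriction of $V_{j+1}$ to $Q'$.*

**Proof.** A nonzero finitely supported sequence orthogonal to all $g(\cdot-2p)$ is a finite combination of the $h(\cdot-2p)$. Its support therefore extends over at least $L$ consecutive indices. The same holds in each coordinate for an array orthogonal to the three families of tensor-product wavelet filters.

In one variable, a window $(a_0,\dots,a_{L-2})$ is refined to $b=\sum_pa_ph(\cdot-2p)$, which is supported in $[0,3L-5]$. The two child windows have indices $[L-2,2L-4]$ and $[L-1,2L-3]$. Suppose $b$ vanishes on one of them. Then $b$ splits into a left and a right part, each extending over at most $L-1$ indices, and no filter of length $L$ meets both. Each part is thus orthogonal to all $g(\cdot-2p)$, and so it is zero. Hence the map from a window to a child window is invertible. By tensor products, this is also true in two variables.

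For (i), subtract the constant. By orthonormality, the window vanishes on a sufficiently deep descendant inside the open set. By invertibility it vanishes on $Q$.

If (ii) failed, some nonzero array supported on the window indices of $Q'$ would be orthogonal to the filters of all wavelets covering $Q$. The filters of the other level-$j$ wavelets do not meet these indices. The array would then extend over at least $L$ indices in each coordinate, but only $L-1$ are available. ∎

Norms on a finite-dimensional space are equivalent. So Lemma 1(i) gives $\kappa\in(0,1)$ such that, for $F\in V_j$ and every child $Q'$ of $Q$,
$$G(F,Q')\ge\kappa\,G(F,Q). \tag{6}$$
For the same reason, the window entries are bounded by $C\max_Q|F|$, and their oscillation is comparable to $2^{-j}G(F,Q)$.

The window of $\Pi_jF$ on $Q$ consists of integrals of $F$ over $Q^+$ against bounded weights of total integral one. After decreasing $\kappa$, we have for every $F\in C^1$
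$$G(\Pi_jF,Q)\le\kappa^{-1}G(F,Q^+),\qquad \max_Q|F-\Pi_jF|\le C2^{-j}G(F,Q^+). \tag{7}$$

Call $F$ *nearly affine* on $Q$ if $\max_Q|\nabla F-\xi|\le\eta|\xi|$ for some vector $\xi\neq0$, where $\eta$ is the constant in the next lemma. This property passes to subcells.

**Lemma 2.** *There are $\eta>0$ and an integer $m_0$ such that, after decreasing $\kappa$, the following hold for every cell $Q$ of level $j$ and every $F\in V_j$.*

(i) *If $F$ is nearly affine on $Q$, $\theta$ is a wavelet covering $Q$, and $Q'$ is a child of $Q$, then $G(F+t\theta,Q')\ge\kappa G(F,Q)$ for all $t\in\mathbb R$.*

(ii) *If $G(F,Q)>0$, then $F$ is nearly affine on all but a fraction $(1-4^{-m_0})^{\lfloor m/m_0\rfloor}$ of the descendants of depth $m$.*

**Proof.** We first show that $\nabla\theta$ is not a nonzero constant on $Q'$. Otherwise, since $\theta$ is a tensor product, $\varphi$ or $\psi$ would be a nonzero constant on some interval $[i/2,(i+1)/2]$. By Lemma 1(i), $L-1$ consecutive entries of $h$ or of $g$ would equal some $a\ne0$. Orthogonality of this filter to its shift by $L-2$ forces the remaining entry to be $-a$. The sum of the filter is then $(L-2)a\neq0$, and its alternating sum is $\pm2a\ne0$. This is impossible both for $g$ and for $h$.

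Up to scaling and translation there are finitely many pairs $(\theta,Q')$. Hence there is $\eta\in(0,1/2]$ such that $\max_{Q'}|\xi+t\nabla\theta|\ge2\eta|\xi|$ for all $\xi$ and $t$. If $F$ is nearly affine on $Q$, it follows that $G(F+t\theta,Q')\ge\eta|\xi|\ge\frac\eta2G(F,Q)$. This proves (i).

By equivalence of norms, the $\alpha$-Hölder seminorm of $\nabla F$ on $Q$ is at most $C2^{j\alpha}G(F,Q)$. For a fixed large $m_0$, the function $F$ is therefore nearly affine on a descendant of depth $m_0$ containing a maximum point of $|\nabla F|$. On each other descendant of that depth we have $G>0$ by (6), and $F\in V_{j+m_0}$. Iteration proves (ii). ∎

## 4. Recovery analysis

This section proves the recovery theorem. We first show that, in most cells, a nonzero gradient of a null image must persist down to many pixels. We then bound pixel values by the gradients on those cells.

Let $\delta\in(0,1/20]$ be a constant depending only on $L$, to be fixed in the proof of Proposition 1. Let $q$ be sufficiently small. Choose $m=\lceil C\log(1/q)\rceil$ so that the fraction in Lemma 2(ii) is at most $q^3$, and set
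$$M=\Big\lfloor\frac{\delta}{160\,\nu^2q^2m}\Big\rfloor,\qquad \varepsilon=\frac4M\le Cq^2\log\frac1q,\qquad k=\lceil\sqrt J\rceil,\qquad K=2^k. \tag{8}$$
For a null image $w$ and a cell $Q$ of level $j$, write $G_w(Q)=G(\Pi_jF^w,Q)$.

### 4.1. Good cells

Let $Q$ have level $j$ with $k\le j<J$, and put $d=\min\{M,J-j\}$. Consider a descendant $Q'$ of depth $d$, with ancestors $Q=Q_j\supset\dots\supset Q_{j+d}=Q'$. A *loss at level $i$*, for $j\le i<j+d$, is a lost wavelet of level $i$ covering $Q_i$.

Call $Q'$ *risky* if there is a loss at a level below $j+m$, or if there are two losses whose levels differ by at most $m$. For small $q$, this has probability at most
$$\nu qm+M(m+1)\nu^2q^2\le\delta/40 .$$
Call $Q$ *sound* if at most $1/20$ of its descendants of depth $d$ are risky. By Markov's inequality, $Q$ is sound with probability at least $1-\delta/2$.

**Lemma 3.** *Let $Q$ be sound. Suppose that $F\in V_{j+d}$ and that $F-\Pi_jF$ is a combination of lost wavelets. Then $G(F,Q')\ge\kappa^dG(\Pi_jF,Q)$ for at least $9/10$ of the descendants $Q'$ of depth $d$.*

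**Proof.** Write $F_i=\Pi_iF$, and assume $G(F_j,Q)>0$. For $j\le i\le j+d-m$, consider each level-$i$ cell $R\subset Q$ with $G(F_i,R)>0$. Discard the depth-$m$ descendants of $R$ on which $F_i$ is not nearly affine. By Lemma 2(ii), the discarded cells occupy a fraction at most $Mq^3\le1/20$ of $Q$.

Let $Q'$ be neither risky nor contained in a discarded cell. We show by induction on $i$ that
$$G(F_{i+1},Q_{i+1})\ge\kappa G(F_i,Q_i).$$
If there is no loss at level $i$, then $F_{i+1}=F_i$ on $Q_i$, and (6) applies.

Otherwise there is exactly one loss at level $i$. Moreover $i\ge j+m$, and there is no loss at levels $i-m,\dots,i-1$. Thus $F_i=F_{i-m}$ on $Q_i$. By induction $G(F_{i-m},Q_{i-m})>0$. Since $Q_i$ was not discarded, $F_i$ is nearly affine on $Q_i$, and Lemma 2(i) applies. ∎

Declare all pixel cells *good*. Recursively, a cell of level $j\in[k,J)$ is *good* if it is sound and at least $9/10$ of its descendants of depth $d$ are good. This notion depends only on the lost set. Put $n(Q)=\lceil(J-j)/M\rceil$.

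**Lemma 4.** *Let $Q$ have level $j\ge k$.*

(i) *$Q$ is good with probability at least $1-\delta$.*

(ii) *If $Q$ is good and $w$ is a null image, then a fraction at least $(4/5)^{n(Q)}$ of the pixel cells $Q'\subset Q$ satisfy $G_w(Q')\ge\kappa^{J-j}G_w(Q)$.*

**Proof.** Whether $Q$ is good depends only on the wavelets of levels at least $j$ that cover subcells of $Q$. This set of wavelets meets the corresponding set for fewer than $4L^2$ cells of level $j$.

If $J-j\le M$, all descendants of depth $d$ are good, and (i) follows from soundness. Otherwise, by induction, the fraction of them that are not good has mean at most $\delta\le1/20$. Its variance is at most $4L^24^{-M}$. By Chebyshev's inequality, it exceeds $1/10$ with probability at most $1600L^24^{-M}\le\delta/2$. This proves (i).

If $Q$ is good, at least $8/10$ of its descendants of depth $d$ are good and satisfy the conclusion of Lemma 3 for $F=\Pi_{j+d}F^w$. Induction gives (ii). ∎

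### 4.2. From gradients to pixel values

For a pixel $x$, let $\mathcal C(x)$ be the family of good cells $Q$, of levels at least $k$, whose distance from $x/N$ is at most $2K^2$ times the side of $Q$.

**Proposition 1.** *W.h.p., every null image $w$ and every pixel $x$ satisfy*
$$|w_x|\le C\kappa^{-k}\max_{Q\in\mathcal C(x)}G_w(Q).$$

**Proof.** *Step 1: exceptional cells.* Form a graph by joining each cell $R$ to the cells of the next level contained in $R^+$. Its degrees are bounded by some $\Delta=\Delta(L)$.

Let $Q$ have level $j\in[k,J-k]$. Relative to $Q$, call a cell of level in $[j,j+k)$ *bad* if a lost wavelet of its own level covers it. Call a cell of level $j+k$ *bad* if it is not good. We say that $Q$ is *exceptional* if it belongs to a connected set $\mathcal A$ of more than $k$ cells such that:

- the cells of $\mathcal A$ have levels in $[j,j+k]$ and lie in the $2L2^{-j}$-neighborhood of $Q$;
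- at least three quarters of them are bad.

Cells of level above $J-k$ are never exceptional.

Each cell is bad with probability at most $\delta$. Badness at different levels depends on disjoint sets of wavelets, and within one level each event shares wavelets with fewer than $4L^2$ events. Any $n'$ cells therefore include at least $n'/(4L^2)$ whose events are mutually independent. At most $(e\Delta)^n$ connected sets of size $n$ contain $Q$, and each has at most $2^n$ subsets. Fix $\delta$ so that $2e\Delta\,\delta^{3/(16L^2)}\le1/32$. Then
$$\Pr(Q\text{ is exceptional})\le\sum_{n>k}32^{-n}\le K^{-5}.$$

Within one level, each of these events shares wavelets with at most $C$ others. Consequently, w.h.p.:

(a) no cell of level $k$ is exceptional;

(b) every cell of level $j\le J-k$ contains at most $\sqrt K$ exceptional cells of level $j+k$.

Indeed, (a) fails with probability at most $K^{-3}$. If (b) fails in some cell, then at least $\sqrt K/C$ independent events occur among its $K^2$ subcells. So (b) fails with probability at most $2N^2(K^2K^{-5})^{\sqrt K/C}$, which tends to zero. We assume (a) and (b) from now on.

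*Step 2: finding a good cell.* Let $Q$ be a nonexceptional cell of level $j\ge k$. We claim that its $2L2^{-j}$-neighborhood contains a good cell $Q'$ of level $\min\{j+k,J\}$ with
$$G_w(Q')\ge\kappa^kG_w(Q). \tag{9}$$

Starting from $Q$, construct generations of cells down to that level. If a cell $R$ is covered by no lost wavelet of its level, put all four of its children into the next generation. Otherwise, use (7) to select one cell $R'\subset R^+$ of the next level with $G_w(R')\ge\kappa G_w(R)$. By (6), every cell obtained satisfies the inequality in (9), and every cell lies in the stated neighborhood. If $j+k>J$, the last generation consists of pixel cells, which are good.

Suppose $j+k\le J$. The union $\mathcal A$ of the generations is connected and has size $n>k$. Let $n_1$ be the size of the last generation, and let $n_2$ be the number of bad cells in earlier generations. The other $n-n_1-n_2$ cells each contribute four children, and these children are all distinct. Hence $n\ge4(n-n_1-n_2)$, that is, $n_1+n_2\ge3n/4$. If no cell of the last generation were good, $Q$ would be exceptional. This proves the claim.

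*Step 3: integration.* Fix $x$, and put $T=\kappa^{-k}\max_{\mathcal C(x)}G_w$ and $F_i=\Pi_iF^w$. For $0\le j\le J-k$, let $B_j$ be the level-$j$ cell containing the pixel cell of $x$. It is a $K\times K$ array of cells of level $j+k$. Each nonexceptional cell of this array has $G_w\le T$, since the cell supplied by Step 2 belongs to $\mathcal C(x)$.

Let $U_j$ be the union of the rows and columns of this array that contain no exceptional cell. By (b), there are such rows and such columns. Any two points of $U_j$ are joined within $U_j$ by a path of length at most $3\cdot2^{-j}$. So the oscillation of $F_{j+k}$ on $U_j$ is at most $3\cdot2^{-j}T$.

For $j<J-k$, there is a cell $R$ of level $j+k$ with $R\subset U_j$ and $R^+\subset U_{j+1}$. Indeed, $B_{j+1}$ contains $K/2$ rows of cells of level $j+k$, and by (b) these two requirements exclude only $O(L\sqrt K)$ rows. By (7), $|F_{j+k}-F_{j+k+1}|\le C2^{-j}T$ on $R$.

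By (a), $U_0$ is the whole torus. Since $F_k$ has mean zero, $|F_k|\le3T$. Summing the preceding bounds over $j$ gives $|F^w|\le CT$ on $U_{J-k}=B_{J-k}$. Finally, $w_x$ is an entry of the window of $F^w$ on the pixel cell of $x$. Hence $|w_x|\le CT$. ∎

### 4.3. The recovery theorem

Let $S$ be a set of pixel cells, and put $\rho=10^{-\lceil J/M\rceil}$. Call a cell *$S$-dense* if a fraction at least $\rho$ of its pixel cells belong to $S$. At each level, the $S$-dense cells contain at most $|S|/\rho$ pixels in total. Therefore
$$\#\{x:\mathcal C(x)\text{ contains an $S$-dense cell}\}\le CJK^4|S|/\rho\le N^{0.9\varepsilon}|S|, \tag{10}$$
because $\log_210<3.6$ and $JK^4=N^{o(1)}$. Write $\|z\|_{0,\tau}=\#\{i:|z_i|>\tau\}$.

**Theorem 1.** *There are $q_0,A>0$ such that, for each fixed $q\in(0,q_0]$, the following hold w.h.p., with $\varepsilon\le Cq^2\log(1/q)$ given by (8).*

(i) *For every null image $w$ and every $\tau\ge0$,*
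$$\|w\|_{0,N^A\tau}\le\tfrac12N^\varepsilon\|Hw\|_{0,\tau}.$$

(ii) *Let $\sigma,\beta\ge0$, and let $u$ and $f$ satisfy $\|PWu-f\|_2\le\sigma$. Let $\hat u$ be any feasible point of (3) with $E_\beta(H\hat u)\le E_\beta(Hu)$, for example a global minimizer. Then*
$$|\hat u_x-u_x|\le N^{A+1}(\sigma+\sqrt\beta)$$
*at all but $N^\varepsilon E_\beta(Hu)$ pixels. In particular, if $\sigma=\beta=0$, then*
$$\|\hat u-u\|_0\le N^\varepsilon\|Hu\|_0 .$$

**Proof.** Assume the event of Proposition 1. Let $S$ consist of the pixel cells whose window includes a position at which some channel of $Hw$ exceeds $\tau$ in modulus. Then $|S|\le C\|Hw\|_{0,\tau}$. By (2), $G_w(Q')\le CN\tau$ for each pixel cell $Q'\notin S$.

Suppose that $Q$ is good and not $S$-dense. Since $\rho\le(4/5)^{n(Q)}$, one of the pixel cells in Lemma 4(ii) lies outside $S$. Hence $G_w(Q)\le C\kappa^{-J}N\tau$. Outside the set counted in (10), Proposition 1 now gives
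$$|w_x|\le C\kappa^{-J-k}N\tau\le N^A\tau$$
for a suitable constant $A$. This proves (i).

For (ii), write $\hat u-u=w+z$, where $w$ is the orthogonal projection onto the null images. Then $\|z\|_2\le2\sigma$, and so $\|Hz\|_\infty\le2\sigma$. Put $\tau=2\sigma+2\sqrt{2\beta}$. Then
$$\|Hw\|_{0,\tau}\le\|H\hat u\|_{0,\sqrt{2\beta}}+\|Hu\|_{0,\sqrt{2\beta}}\le2E_\beta(Hu).$$
Apply (i), and use $\|z\|_\infty\le2\sigma$. ∎

No assumption is made on the geometry of the edges or on the range of the pixel values. For example, if $u$ is piecewise constant with $O(N)$ edge pixels and the data are exact, then only $O(N^{1+\varepsilon})$ of the $N^2$ pixels can be wrong.

## 5. A polynomial-time algorithm

Theorem 1 concerns a nonconvex minimization. We show in this section that its noise-free guarantee is attained in polynomially many real arithmetic operations and comparisons.

The algorithm computes, for each cell $Q$ of level $j\ge k$, a *guess* for the restriction of $\nabla\Pi_jF^u$ to $Q$. A guess is stored as a window modulo constants.

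**Algorithm 1.** The input is the lost set and $f=PWu$.

1. Determine the good cells. Set the guess on every pixel cell to zero.
2. For $j=J-1,\dots,k$ and each cell $Q$ of level $j$, put $d=\min\{M,J-j\}$. Consider the functions $F\in V_{j+d}$ whose received coefficients of levels $j,\dots,j+d-1$ agree with the data. Choose one whose gradient equals the guess on as many depth-$d$ descendants of $Q$ as possible. Take $\nabla\Pi_jF|_Q$ as the guess on $Q$.
3. For each pixel $x$, solve the linear system in $v$ that requires $PWv=f$ and agreement of $v$ with the guesses on all cells of $\mathcal C(x)$. Output $\tilde u_x=v_x$ for some solution $v$, or $\tilde u_x=0$ if there is none.

Step 2 involves a number of unknowns bounded in terms of $q$ and $L$. It can be done by trying all subsets of the $4^d$ descendants and solving a linear system for each. Its cost per cell is thus independent of $N$, though very large for small $q$. Step 3 is Gaussian elimination.

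**Theorem 2.** *For each fixed $q\in(0,q_0]$, Algorithm 1 uses $O_q(N^{O(1)})$ operations in exact arithmetic. W.h.p., its output satisfies $\|\tilde u-u\|_0\le N^\varepsilon\|Hu\|_0$ for every image $u$.*

**Proof.** Let $S$ consist of the pixel cells on which the window of $F^u$ is not constant. Then $|S|\le C\|Hu\|_0$. We claim that the guess on a good cell $Q$ is correct whenever $S$ occupies a fraction less than $10^{-n(Q)}$ of $Q$. This is clear for pixel cells.

In general, at most $1/10$ of the depth-$d$ descendants of $Q$ are not good. By Markov's inequality, $S$ occupies a fraction at least $10^{-(n(Q)-1)}$ in at most $1/10$ of them. By induction, at least $8/10$ of their guesses are correct.

The function $\Pi_{j+d}F^u$ is admissible in Step 2, so the chosen $F$ also matches at least $8/10$ of the guesses. The difference $F-\Pi_{j+d}F^u$ therefore has zero gradient on at least $6/10$ of the descendants. It satisfies the hypothesis of Lemma 3, so its projection onto $V_j$ has zero gradient on $Q$. This proves the claim.

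If $\mathcal C(x)$ contains no $S$-dense cell, all guesses on $\mathcal C(x)$ are correct, and $u$ solves the system in Step 3. For any solution $v$, the image $w=v-u$ is null and $G_w=0$ on $\mathcal C(x)$. Proposition 1 gives $v_x=u_x$. The theorem follows from (10). ∎

## 6. Failure of the ℓ1 and total variation models

In this section $q\in(0,1)$ is arbitrary. We construct a null image whose gradient is small outside a sparse set, and then use it to mislead the models (4).

The construction adds lost wavelets with random signs, scale by scale, so that a fractional moment of the gradient decreases. The first lemma supplies a suitable moment. For $\xi\in\mathbb R^2$, let $e(\xi)=1$ if $|\xi_1|\ge|\xi_2|$, and let $e(\xi)=2$ otherwise.

**Lemma 5.** *There is $r\in(0,1)$ such that the function*
$$\Phi(\xi)=\big[(\xi_1^2+7\xi_2^2)(7\xi_1^2+\xi_2^2)\big]^{r/4},$$
*which is comparable to $|\xi|^r$, satisfies*
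$$\int_{\mathbb R^2}(\nabla\psi^{e(\xi)})^\top\,\nabla^2\Phi(\xi)\,\nabla\psi^{e(\xi)}\,dy\le-c|\xi|^{r-2}\qquad(\xi\ne0).$$

**Proof.** Put $\Gamma_n=\int\varphi'(y)\varphi'(y-n)\,dy$. The refinement equations and the identity $\sum_i(h_ih_{i+n}+g_ig_{i+n})=2\delta_{n0}$ give
$$\|\varphi'\|_2^2+\|\psi'\|_2^2=4\sum_{i,n}(h_ih_{i+n}+g_ig_{i+n})\Gamma_n=8\|\varphi'\|_2^2 .$$
Thus $\|\psi'\|_2^2=7\|\varphi'\|_2^2$. Since $\int\varphi\varphi'=0$, the integral in the lemma equals $\|\varphi'\|_2^2\,\mathcal L\Phi(\xi)$ when $e(\xi)=1$, where $\mathcal L=7\partial_1^2+\partial_2^2$. Direct differentiation gives
$$\mathcal L\log(\xi_1^2+7\xi_2^2)=0,\qquad \mathcal L\log(7\xi_1^2+\xi_2^2)=\frac{96(\xi_2^2-7\xi_1^2)}{(7\xi_1^2+\xi_2^2)^2}.$$
On the compact set where $|\xi|=1$ and $|\xi_2|\le|\xi_1|$, we therefore have $\mathcal L\Phi/\Phi\le-cr+Cr^2$. Choose $r$ small and use homogeneity. The case $e(\xi)=2$ is symmetric. ∎

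Put $j_0=\lceil\log_2J\rceil$, $j_1=\lceil J/4\rceil$ and $j_2=\lfloor J/2\rfloor$. Let $F_*$ be the sum of those wavelets $\psi^1(2^{j_0}y-p)$ that are lost. Then $\|F_*\|_\infty\le C$ and $\|\nabla F_*\|_\infty\le CJ$, and the $\alpha$-Hölder seminorm of $\nabla F_*$ is at most $CJ^2$. By the law of large numbers, $\|F_*\|_2^2\ge q/2$ w.h.p.

**Lemma 6.** *W.h.p. there is a combination $F\in V_{j_2}$ of lost wavelets such that $\|F\|_\infty\le C$, $\|F\|_2^2\ge q/2$, and*
$$4^{-j_2}\sum_{B\text{ of level }j_2}G(F,B^+)^r\le N^{-cq}. \tag{11}$$

**Proof.** Let $t>0$ be a small constant, and put $\gamma=N^{-\alpha/8}$. Start from $F_{j_1}=F_*$. For $j_1\le j<j_2$, set $\xi_p=\nabla F_j(2^{-j}p)$ and
$$F_{j+1}(y)=F_j(y)+t\,2^{-j}\sum_p\zeta_p|\xi_p|\,\psi^{e(\xi_p)}(2^jy-p).$$
Here $\zeta_p$ is an independent random sign if the indicated wavelet is lost, and $\zeta_p=0$ otherwise. Conditionally on the earlier levels, the $\zeta_p$ are independent and symmetric, with $\mathbb E\zeta_p^2=q$. Write $a_j=|\nabla F_j|+\gamma$ and $Z=\nabla(F_{j+1}-F_j)$.

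*Regularity.* We claim that, for a constant $\Lambda$ and all small $t$,
$$|\nabla F_j(y)-\nabla F_j(z)|\le\Lambda t\,a_j(y)\,(2^j|y-z|)^\alpha\qquad\text{if }|y-z|\le4L2^{-j}. \tag{12}$$
For $j=j_1$, this follows from $CJ^22^{-\alpha j_1}\le\Lambda t\gamma$.

Assume (12) at level $j$, with $4L\Lambda t\le1$, and let $|y-z|\le2L2^{-j}$. The boundedly many terms contributing to $Z$ at $y$ or $z$ have $|\xi_p|\le2a_j(y)$. Hence
$$|Z(y)|\le C't\,a_j(y),\qquad |Z(y)-Z(z)|\le C't\,a_j(y)(2^j|y-z|)^\alpha, \tag{13}$$
with $C'$ independent of $\Lambda$ and $t$. In particular, $a_{j+1}\ge(1-C't)a_j$. So (12) holds at level $j+1$ provided that
$$2^{-\alpha}(\Lambda+C')\le\Lambda(1-C't).$$
This is achieved by first fixing $\Lambda$ large and then taking $t$ small.

*Decay.* Let $I_j=\int\Phi(\nabla F_j)$ and $X=\{|\nabla F_j|\ge\gamma\}$. Off $X$, (13) gives $\Phi(\nabla F_{j+1})\le C\gamma^r$. On $X$ we have $|Z|\le Ct|\nabla F_j|$, and conditionally on the earlier levels
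$$\mathbb EZ=0,\qquad \mathbb E|Z|^3\le Cqt^3|\nabla F_j|^3 .$$
Taylor's formula therefore bounds the conditional expectation of $I_{j+1}$ by
$$(1+Cqt^3)I_j+C\gamma^r+\frac{qt^2}2\sum_p|\xi_p|^2\int_X b_p^\top\,\nabla^2\Phi(\nabla F_j)\,b_p\,dy, \tag{14}$$
where $b_p(y)=(\nabla\psi^{e(\xi_p)})(2^jy-p)$.

If $|\xi_p|<2\gamma$, the term with index $p$ in the sum is at most $C4^{-j}\gamma^r$. If $|\xi_p|\ge2\gamma$, then (12) shows that $|\nabla F_j-\xi_p|\le Ct|\xi_p|$ on the support of $b_p$, and this support lies in $X$. By Lemma 5, for small $t$ the term is at most $-c4^{-j}|\xi_p|^r$. Again by (12),
$$\sum_{|\xi_p|\ge2\gamma}4^{-j}|\xi_p|^r\ge cI_j-C\gamma^r .$$
Thus (14) is at most $(1-cqt^2+Cqt^3)I_j+C\gamma^r$. Fixing $t$ small, independently of $q$, we obtain
$$\mathbb EI_{j+1}\le(1-cq)\,\mathbb EI_j+C\gamma^r .$$
Since $I_{j_1}\le CJ$, it follows that $\mathbb EI_{j_2}\le N^{-cq}$ with a smaller $c$. By Markov's inequality, w.h.p. the lost set admits a choice of signs for which $I_{j_2}\le N^{-cq/2}$.

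Set $F=F_{j_2}$. By (12), $G(F,B^+)\le2a_{j_2}(y)$ for every $y\in B$. This gives (11) after decreasing $c$. By (13), we may assume $a_{j+1}\le\frac32a_j$, and hence $\|F-F_*\|_\infty\le CJ2^{-j_1}$. Finally, $\|F\|_2\ge\|F_*\|_2$ by orthogonality. ∎

**Theorem 3.** *There is $c_1>0$ such that, for each fixed $q\in(0,1)$, w.h.p. there exists an image $u$, depending on the lost set, with values in $[\frac14,\frac34]$ and*
$$\|Hu\|_0\le N^{2-c_1q},\qquad N^{-2}\|u-\bar u\|_2^2\ge c_1q,$$
*that has the following property. For the exact data $f=PWu$, every minimizer $\hat u$ of each model in (4) satisfies*
$$N^{-1}\|\hat u-\bar{\hat u}\|_2\le N^{-c_1q}.$$
*Consequently, $N^{-2}\|\hat u-u\|_2^2\ge c_1q/2$.*

**Proof.** Let $w$ be the null image with $F^w=F$, where $F$ is given by Lemma 6. Its entries are
$$w_x=\int F\big((x+y)/N\big)(\varphi\otimes\varphi)(y)\,dy .$$
So $\|w\|_\infty\le C$, $\bar w=0$ and $\|w\|_2^2\ge qN^2/2$.

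Each cell $B$ of level $j_2$ is a block of $b\times b$ pixels, with $b$ comparable to $\sqrt N$. Within $B$, neighboring values of $w$ differ by at most $CG_B/N$, where $G_B=G(F,B^+)$. Call $B$ *light* if $G_B\le1$. By (11), the fraction of blocks that are not light is at most $N^{-cq}$. Since $G_B\le G_B^r$ on light blocks, we also have
$$4^{-j_2}\sum_{B\text{ light}}G_B\le N^{-cq}.$$

On each light block, let $v$ be $w$ minus its value at a corner pixel of the block. On the other blocks, let $v=0$. On a light block, $|v|\le CbG_B/N$. Counting the differences inside blocks and across their boundaries gives
$$\|v\|_\infty\le CN^{-1/2},\qquad \|\nabla v\|_1\le C\sum_{B\text{ light}}b^2G_B/N\le CN^{1-cq}.$$

For a small constant $c_0$, define
$$u=\tfrac12+c_0(w-v),\qquad u'=\tfrac12-c_0v .$$
Both images take values in $[\frac14,\frac34]$. Since $u$ is constant on each light block, $\|Hu\|_0\le C(N^{2-cq}+N^2/b)$. Also,
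$$\|u-\bar u\|_2\ge c_0(\|w\|_2-\|v\|_2)\ge c\sqrt q\,N .$$

Because $u-u'=c_0w$ is null, $u'$ fits the data exactly. So a minimizer of either of the first two models in (4) satisfies $\mathcal R(\hat u)\le\mathcal R(u')$. In the third model, $\hat u$ and $u'$ have the same mean and $u'\ge0$, so
$$\|H_0\hat u\|_1\ge\sum_x\hat u_x=\|H_0u'\|_1 .$$
It follows that $\|H\hat u\|_1\le\|Hu'\|_1$. In all three cases, (5) yields
$$\|\hat u-\bar{\hat u}\|_2\le C\|\nabla u'\|_1\le CN^{1-cq}.$$
Choose $c_1$ sufficiently small. The last assertion follows from the triangle inequality. ∎

Clipping $\hat u$ to $[0,1]$ does not help, since it does not increase the distance to the set of constant images. As $\varepsilon=o(q)$, we obtain the separation announced in the introduction.

**Corollary 1.** *Fix a sufficiently small $q>0$, and let*
$$\mathcal U=\{u\in[0,1]^{N\times N}:\ \|Hu\|_0\le N^{2-c_1q}\}.$$
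*For exact data, the following hold w.h.p.*

(i) *For every $u\in\mathcal U$, every global minimizer of (3) with $\sigma=\beta=0$, and also the output of Algorithm 1, is exact outside a fraction $N^{-c_1q/2}$ of the pixels. After clipping to $[0,1]$, its mean squared error is at most $N^{-c_1q/2}$.*

(ii) *For some $u\in\mathcal U$, every minimizer of every model in (4), clipped or not, has mean squared error at least $c_1q/2$.*

In terms of the peak signal-to-noise ratio, the worst case over $\mathcal U$ tends to infinity for the clipped $\ell_0$ reconstruction and stays bounded for $\ell_1$ and TV.

## 7. Limits of the recovery theorem

We show in this section that a power of $N$ is unavoidable in Theorem 1, and that the low-pass channel must not be counted on arbitrary real images.

**Theorem 4.** *For each fixed $q\in(0,1)$, the following hold w.h.p.*

(i) *There is a null image $w$ with $\|w\|_\infty\le C$, $\|w\|_2^2\ge qN^2/2$ and $\|Hw\|_0\le N^{2-cq^\nu}$.*

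(ii) *There is an image $v$ with the same data as the constant image $1$ and with $\|v\|_0\le N^{2-cq^\nu}$.*

**Proof.** Fix a large integer $m'$. We work in rounds at the levels $j=j_1,j_1+m',\dots$, as long as $j+m'\le J$. At the start of a round, we have a function $F\in V_j$ and a family of *live* cells of level $j$, and $F$ is constant on every other cell of that level. Initially $F=F_*$ and all cells are live.

In each live cell $Q$, fix a descendant $R$ of depth $m'-1$ with $R^+\subset Q$, and fix a child $R'$ of $R$. With probability $q^\nu$, independently of earlier rounds, all wavelets covering $R$ are lost. In that case, use Lemma 1(ii) to add a combination of them that makes $F$ constant on $R'$, keeping its value at one corner of $R'$.

The correction is supported in $Q$. Choosing it by a fixed linear rule, we can bound its gradient by $C''\|\nabla F\|_\infty$ and its modulus by $C''2^{-j}\|\nabla F\|_\infty$, with $C''$ independent of $m'$. The new live cells are the depth-$m'$ descendants of the old ones, except for the cells $R'$ just flattened.

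Each round multiplies the expected live area by $1-4^{-m'}q^\nu$. By Markov's inequality, the final live area is at most $N^{-cq^\nu}$ w.h.p. If $2^{m'}\ge2(1+C'')$, the corrections sum to at most $CJ2^{-j_1}$ in the maximum norm, and they are orthogonal to $F_*$. By Lemma 1(i), the final window is constant on every pixel cell outside the live cells. This proves (i), after decreasing $c$.

For (ii), start from $F=1$ and make $F$ equal to zero on each selected $R'$. The same count applies, and no bound on the amplitude is needed. ∎

By (i), the images $0$ and $w$ have the same data and differ at a fixed fraction of the pixels. So no method can satisfy the bound in Theorem 2 with an exponent below $cq^\nu$. By (ii), an unrestricted global minimizer of $\|Dv\|_0$ for the data of the constant image $1$ has $o(N^2)$ nonzero framelet coefficients. Since $D^\top D=I$, it vanishes at almost all pixels.

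Two further restrictions in our results cannot simply be dropped.

- Theorem 1 is false for the Haar wavelet. W.h.p. some Haar wavelet $w$ of level $j_0$ is lost, and it has $\|w\|_0=N^{2-o(1)}$ but $\|Hw\|_0=O(N)$.
- The advantage on $\mathcal U$ requires accurate data. The data of the image in Theorem 3 differ from those of the constant $\frac12$ by only $O(N^{-1/2})$ in root mean square. So some polynomial amplification of noise, as in Theorem 1(ii), is unavoidable.

## 8. Connection to existing results

This section identifies the nearest results and the ideas borrowed from elsewhere.

For Gaussian measurements, the sparsity levels recoverable by $\ell_0$ and by $\ell_1$ differ by at most a logarithmic factor. Lecué and Mendelson [11] constructed heavy-tailed random measurements for which $\ell_0$ succeeds while basis pursuit fails on vectors with one nonzero entry. Guruswami, Manohar and Mosheiff [9] found $\ell_2$-compressible vectors in the kernels of sparse random matrices by a construction on a tree, although those kernels are well spread in $\ell_1$. Corollary 1 differs in that the measurements are the standard ones of wavelet inpainting, the gap concerns $\ell_1$ and TV, and the failure is an error of fixed size across the image.

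That an edge leaves linked coefficients at many scales is the principle behind the wavelet footprints of Dragotti and Vetterli [7]. The recursive definition of good cells follows the method of Chayes, Chayes and Durrett [5] for fractal percolation, and Proposition 1 uses a Peierls-type count. Step 2 of Algorithm 1 is in the spirit of concatenated decoding [8]. Lemma 6 uses the decay of fractional moments familiar from multiplicative cascades [10], adapted here to gradient fields.

## 9. Conclusion

For full-depth $C^{1,\alpha}$ wavelets, exact data, a received mean and a small loss probability $q$, the high-pass $\ell_0$ model recovers almost all pixels of every image whose sparsity is $o(N^{2-Cq^2\log(1/q)})$. The $\ell_1$ and TV models fail in the worst case at sparsity $N^{2-cq}$. The gap is a power of $N$, and the $\ell_0$ guarantee can be attained in polynomial time. This gives a rigorous, asymptotic, worst-case form of the advantage observed in [14].

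Several questions remain. The optimal exponent in Theorem 1 lies between $cq^\nu$ and $Cq^2\log(1/q)$, and we have not computed $q_0$. The image in Theorem 3 depends on the lost set. We also do not show that the fixed-point proximity algorithm of [14] reaches a point to which Theorem 1(ii) applies.
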